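# Independent Records from Random Pages: How many pages are enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sampled statistics are normally proved for independent records. A storage system delivers pages, whose records may be correlated in any way. We determine how many random pages, drawn with replacement, it takes to *synthesize* $r$ values whose joint law is within total variation distance $\gamma$ of $r$ independent draws from a column. Any record-level algorithm can then run unchanged on these values. The answer is governed by $\rho$, the maximal correlation between the page of a record and its value.

Suppose no value is more than $B$ times as frequent in a page as in the table, for a known $B$. Then, for any fixed $\varepsilon>0$, an expected $(1+\varepsilon)\rho^2r+O(\sqrt{rB}\log(r/\gamma))$ pages suffice, whatever the size of the domain. With no promise about the layout, on a known finite domain whose rarest value has frequency $p$, the second term becomes $O(\min\{r,\sqrt{r\log(r/\gamma)/p}\})$. The algorithm is told neither $\rho$ nor $p$. For small $\gamma\le 1/r$, this last bound is optimal up to a constant factor on *every* layout, among algorithms that are correct on all layouts. When $\gamma\to0$ and the first term dominates, the optimum is $(1+o(1))\rho^2r$.

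## 1 Introduction

A query optimizer depends on statistics that are usually computed from samples. Reading a record costs about as much as reading its whole page, so systems sample pages. Most sample-size bounds, however, assume independent records.

Chaudhuri, Motwani, and Narasayya [4] described this gap in terms of an *effective sampling rate*. A page of $b$ records should be worth $b$ samples if the layout is random, one sample if it is fully clustered, and something in between otherwise. They proposed a cross-validation rule that adapts to the rate for equi-height histograms. They noted that their analysis of the rule was not a proof, and left other histogram structures for future work.

We ask whether the effective rate exists in the strongest sense. Can a small sample of pages be turned into a larger sample of *independent records*, so that all record-level results apply at once? There are several obstacles:

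- The layout is unknown, and the correlations within a page may be of any order.
- Resampling from the pages read adds new variance to the variance already present.
- Matching a few moments is insufficient, since the later algorithm may inspect anything.
- In a large domain most values occur zero times or once in the sample, so its counts are far from Gaussian.

We obtain the following results, all for pages drawn with replacement.

(a) Given a bound $B$ on how concentrated a page can be, we synthesize $r$ nearly independent values from $(1+\varepsilon)\rho^2r+\tilde O(\sqrt{rB})$ pages. The bound does not involve the size of the domain or of the table.

(b) On a known finite domain, we remove the need for any promise. The second term then depends on the frequency of the rarest value.

(c) We prove lower bounds for each individual layout. For small $\gamma\le1/r$ they match (b) up to a constant factor. When $\gamma\to0$ and the first term dominates, they match its leading constant, so a page is worth $1/\rho^2$ records.

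(d) Our main tool tosses many nearly independent coins whose unknown biases are given by the mean of a random vector. Under the conditions of Theorem 5, its cost depends on the largest eigenvalue of the second moment matrix rather than on its trace.

We count page reads only and assume exact real arithmetic. The constants in the second terms are large, and we report no experiments. The output consists of column values. If all values are distinct then $\rho=1$, and a saving requires first replacing values by bucket labels.

Section 2 sets up the model, and Section 3 states and interprets the bounds. Section 4 develops the coin-tossing tool. Section 5 gives the synthesis algorithm, and Section 6 proves the lower bounds.

### 1.1 Related Work

Earlier work on page sampling treats one statistic at a time. Chaudhuri, Das, and Srivastava [3] size a histogram sample from a pilot phase, and adapt distinct-value estimators to pages. Narayanan, Rozhoň, Tětek, and Thorup [11] give instance-optimal or nearly instance-optimal algorithms for means, quantiles, and distribution functions. We use their sampling model and their notion of optimality. Sizing a sample from a pilot goes back to Stein [14].

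The parameter $\rho$ is the classical maximal correlation [12]. In survey terms, $b\rho^2$ is the largest design effect [8] of any linear statistic. For one fixed layout and $r\to\infty$, Le Cam's asymptotic theory [9] suggests the rate $\rho^2$. Our concern is to reach it with one algorithm, at finite $r$, uniformly over layouts and domains. Axelrod et al. [1, 2] study the related problem of enlarging a sample of independent records.

Tossing a coin whose bias is a function of unknown means is the Bernoulli factory problem [7]. Using a Poisson number of unbiased estimates is a standard device in that area. Chen, Chewi, Daskalakis, and Rakhlin [5] use it to sample Gaussian tilts from stochastic gradients, at a cost that grows with the squared length of the noise. Lou, Bresler, and Pananjady [10] convert a Gaussian observation into other laws through nearly nonnegative signed kernels, with a polylogarithmic loss in signal. Section 4 draws on both ideas.

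## 2 A Model for the Effective Sampling Rate

We first define what it means for pages to replace records, and then the two parameters that control the cost.

### 2.1 Layouts and Synthesizers

Let $\mathcal D$ be a finite domain with at least two values. A *page* is a probability vector $X$ on $\mathcal D$, where $X(v)$ is the fraction of its records with value $v$. A *layout* is a finitely supported distribution $Q$ on pages. A table with equally full pages gives a layout by choosing a page uniformly. The distribution of the column is $P=\mathbb E X$.

An algorithm reads independent pages from $Q$, sees only their contents, and may decide adaptively when to stop. Its *cost* on $Q$ is the expected number of pages read. This models a table much larger than the sample.

**Definition 1** *An algorithm is an* $(r,\gamma)$-synthesizer *for a class of layouts if, on each layout in the class, it outputs $r$ values whose joint law is within total variation distance $\gamma$ of $P^{\otimes r}$.*

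Any guarantee proved for $r$ independent values holds for this output, with failure probability increased by at most $\gamma$. The obvious synthesizer, *direct sampling*, takes one random record from each of $r$ pages.

### 2.2 Correlation and Concentration

For $h:\mathcal D\to\mathbb R$, write $Xh=\sum_vX(v)h(v)$, and similarly $Ph$.

**Definition 2** *The* correlation $\rho\in[0,1]$ *and the* concentration $B(Q)$ *of a layout are given by*
$$\rho^2=\max\{\mathbb E(Xh)^2:\ Ph=0,\ Ph^2\le1\},\qquad B(Q)=\max_{X,v}\frac{X(v)}{P(v)}.$$
*The second maximum ranges over pages in the support of $Q$ and values with $P(v)>0$.*

Let $p=\min_{v\in\mathcal D}P(v)$. Then $1\le B(Q)\le1/p$, where $1/0=\infty$.

**Example 1** *Suppose a fraction $x$ of the pages hold $b$ copies of one value drawn from $P$, and the others hold $b$ independent values from $P$. Then $\rho^2=x+(1-x)/b$. The cases $x=0$, $x=1$, and $x=0.2$ model the three scenarios in [4, Section 4.1]. The first two give $1/\rho^2=b$ and $1/\rho^2=1$, as anticipated there. For the third, with $b=100$, the informal estimate in [4] is 80 records per page, whereas $1/\rho^2\approx4.8$. An algorithm that has no promise about the layout cannot assume that both kinds of pages have the same value distribution, so it cannot discard the clustered ones.*

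## 3 Trading Off Pages and Records

Throughout, $\varepsilon,\gamma\in(0,1/2]$ and $\ell=\ln(r/(\varepsilon\gamma))$. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute, and $\gamma_0>0$ is a sufficiently small absolute constant.

### 3.1 Upper and Lower Bounds

**Theorem 1** *Given $r,\gamma,\varepsilon$, and $B\ge1$, there is an $(r,\gamma)$-synthesizer for the layouts with $B(Q)\le B$ whose cost on each of them is at most*
$$(1+\varepsilon)\rho^2r+O\big(\varepsilon^{-7/2}\,\ell\sqrt{rB}\big).$$

**Theorem 2** *Given $r,\gamma,\varepsilon$, and $\mathcal D$, there is an $(r,\gamma)$-synthesizer for all layouts on $\mathcal D$ whose cost on each of them is at most*
$$(1+\varepsilon)\rho^2r+O\big(\varepsilon^{-2}\min\{r,\sqrt{r\ell/p}\}\big).$$

The next two theorems apply even to an algorithm designed for the particular layout on which its cost is measured.

**Theorem 3** *Let $\gamma\le\gamma_0$. Suppose an algorithm is an $(r,\gamma)$-synthesizer for all layouts obtained from $Q$ by multiplying page probabilities by factors in $[1/2,3/2]$. Its cost on $Q$ is at least*
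$$\big(1-O(\gamma^{1/3})\big)\rho^2r-\sqrt{rB(Q)}.$$

**Theorem 4** *Let $\gamma\le\gamma_0$. An $(r,\gamma)$-synthesizer for all layouts on $\mathcal D$ has cost $\Omega(\min\{r,\sqrt{r\ln(1/\gamma)/p}\})$ on every layout.*

**Corollary 1** *Let $\mathrm{OPT}(Q)$ be the infimum of the cost on $Q$ over $(r,\gamma)$-synthesizers for all layouts on $\mathcal D$.*

1. *If $\gamma\le\min\{\gamma_0,1/r\}$, then for every $Q$,*
$$\mathrm{OPT}(Q)=\Theta\Big(\rho^2r+\min\big\{r,\sqrt{r\ln(1/\gamma)/p}\big\}\Big),$$
*and a single algorithm attains this order on all layouts.*
2. *Along any sequence of instances with $\gamma\to0$ and $\rho^4rp/\ln(r/\gamma)\to\infty$, we have $\mathrm{OPT}(Q)=(1+o(1))\rho^2r$.*

*Proof.* For part 1, take $\varepsilon=1/2$ in Theorem 2. Theorem 4 gives the second term of the lower bound, and also the first if $\rho^2r\le4\sqrt{r/p}$. Otherwise Theorem 3 gives the first. For part 2, let $\varepsilon\to0$ slowly in Theorem 2 and use Theorem 3. ∎

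### 3.2 Consequences of the Bounds

**Example 2** *Fix $\varepsilon$.*

- **Histograms:** *Let the column have $N$ records and no duplicates. Suppose we want $k$ buckets, each within a fraction $f$ of its ideal size. By [4, Corollary 1], relative error $f/2$ is achieved by $r=O(kf^{-2}\ln(N/\gamma))$ independent records. The same result lets us use $O((k/f)\ln(N/\gamma))$ directly sampled records to cut the domain into intervals of mass between $f/(8k)$ and $f/(2k)$. Synthesize $r$ interval labels and round each separator up to the end of its interval. Rounding adds at most $f/2$ to the relative error. The method fails with probability $O(\gamma)$. Once the intervals are fixed, it costs $(1+\varepsilon)\rho^2r+\tilde O(k/f^{3/2})$ pages, where $\rho$ refers to the labels. The same labels can feed any other histogram construction.*

- **Sparse samples:** *Let each page be a uniformly random set of $b$ out of $D$ values, so that $B(Q)=D/b$ and $\rho^2\le1/b$. For $r=D$, a typical value occurs only $O(1)$ times in the sample, and a constant fraction of the values are absent. Given the bound $B=D/b$, Theorem 1 reproduces this sample from $O(\ell r/\sqrt b)$ pages.*

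- **Noisy channels:** *A "page" may be the output distribution of any known channel on a random input. If output probabilities vary by at most a factor $e^\alpha$ between inputs, then $B(Q)\le e^\alpha$ and $\rho\le e^\alpha-1$. For $\alpha\le1$, therefore, $r$ outputs can be simulated from $O(\alpha^2r+\ell\sqrt r)$ inputs. For a fixed channel, this realizes as a simulation the effective sample size $\alpha^2r$ known from information bounds for local privacy [6].*

### 3.3 Comparison with Earlier Guarantees

The algorithms in [3, 4, 11] answer a prescribed question. Those of [11] are optimal up to a constant factor for a mean, and up to logarithmic factors for whole distributions. A synthesizer serves all questions about the column at once, and Corollary 1 identifies its leading constant. For one prescribed statistic, a specialized estimator may read fewer pages.

For independent records on $D$ values and constant error, a sample can be enlarged only by a factor $1+\Theta(1/\sqrt D)$ [1, 2]. This corresponds to $b=1$ and $\rho=1$ here. With larger pages the limiting factor is $1/\rho^2$, and the domain enters only through the second term.

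## 4 Independent Coins from Dependent Samples

Our synthesizer draws candidates from a pilot histogram and accepts each with a probability proportional to its true frequency divided by its pilot frequency. These probabilities are unknown. One page gives an unbiased estimate of all of them, but its errors are correlated. This section shows how to obtain independent decisions nevertheless.

Fix $0<\eta\le\varepsilon\le1/100$, and put
$$c=1+\varepsilon,\qquad \kappa=\varepsilon/c,\qquad A=32\kappa^{-2}\ln(1/\eta),\qquad \delta^2=\varepsilon/A. \tag{1}$$
We write $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. The centered Gaussian density with covariance $J$ is $\varphi_J$.

**Theorem 5** *Let $z\in\mathbb R^n$ be a random vector of unknown law, with mean $\mu$. Suppose we are given $g>0$ and a positive definite matrix $V$ such that:*

1. *$(1+7\varepsilon)\,\mathbb Ezz^{\mathsf T}\preceq gV$;*
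2. *$z^{\mathsf T}V^{-1}z\le\delta^2g^2$ always;*
3. *$V_{jj}\le\delta^2$ for all $j$;*
4. *$(1+10\varepsilon)\varepsilon\|V\|\le1$;*
5. *$|\mu_j|\le\kappa/2$ for all $j$.*

*From a Poisson$(g)$ number of independent copies of $z$, we can produce $n$ bits whose law is within total variation distance $(g+3n)\eta$ of independent coins with heads probabilities $\varepsilon(1+\mu_j)$.*

The procedure adds the samples into a Gaussian vector and then extracts the coins from it one at a time. Each operation spends a random amount of variance in one direction. We begin with the law of that amount.

### 4.1 A Law for Random Weights

For $a>0$ define
$$w(a)=c-\kappa a,\qquad \nu(da)=\frac{c^2}{a^2}\,\varphi_a(w(a))\,da.$$

**Lemma 1** *For $|\theta|\le\kappa/2$, the measure*
$$\nu_\theta(da)=\frac{e^{\theta w(a)-\theta^2a/2}}{1+\theta}\,\nu(da)$$
*is a probability law. With $\lambda=\kappa^2/8$, it satisfies $\int(e^{\lambda a}-1)\,\nu_\theta(da)\le c^3\lambda$.*

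*Proof.* For $\beta\ge0$, the Laplace transform of a Brownian passage time is
$$\int_0^\infty c(2\pi a^3)^{-1/2}e^{-c^2/(2a)-\beta^2a/2}\,da=e^{-c\beta}.$$
Dividing by $c$ and differentiating in $c$, with $\beta$ fixed, gives
$$\int_0^\infty c^3(2\pi a^5)^{-1/2}e^{-c^2/(2a)-\beta^2a/2}\,da=(1+c\beta)e^{-c\beta}=:F(\beta).$$
For $\beta=\kappa+\theta$, the density of $e^{\theta w-\theta^2a/2}\nu(da)$ is $e^{c\beta}/c$ times this integrand. Its mass is $(1+c\beta)/c=1+\theta$.

For $0\le s\le\lambda\le\beta^2/2$, the moment generating function of $\nu_\theta$ is $F(\beta_s)/F(\beta)$, where $\beta_s=\sqrt{\beta^2-2s}$. Its logarithmic derivative is $c^2/(1+c\beta_s)\le c^2$. Hence the integral in the lemma is at most $e^{c^2\lambda}-1\le c^3\lambda$. ∎

The next lemma says that a random shift along $u$, paid for by a reduction in variance, acts on a Gaussian density almost exactly as $1-\partial_u$.

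**Lemma 2** *If $J-Auu^{\mathsf T}$ is positive definite, then*
$$\int_0^A\varphi_{J-auu^{\mathsf T}}(y-w(a)u)\,\nu(da)=\varphi_J(y)-\partial_u\varphi_J(y)-R(y),$$
*where, for every $\mu$ with $|\langle\mu,u\rangle|\le\kappa/2$,*
$$\int|R(y)|\,e^{\langle\mu,y\rangle-\mu^{\mathsf T}J\mu/2}\,dy\le\eta.$$

*Proof.* Fix $y$. The function $G(t,x)=\varphi_{J-tuu^{\mathsf T}}(y-xu)$ is bounded on $[0,A]\times\mathbb R$ and satisfies $\partial_tG+\frac12\partial_x^2G=0$. Start a Brownian motion at $x_0<c$. Stop it when it meets the line $w(t)$, or at time $A$ if that comes first.

By the classical boundary-crossing formulas [13], the hitting time has density $\frac{c-x_0}{t}\varphi_t(w(t)-x_0)$. The surviving paths end at $x<w(A)$ with density $\varphi_A(x-x_0)(1-e^{-(c-x_0)\zeta})$, where $\zeta=2(w(A)-x)/A$. Optional stopping gives
$$\begin{aligned}G(0,x_0)={}&\int_0^A\frac{c-x_0}{t}\,\varphi_t(w(t)-x_0)\,G(t,w(t))\,dt\\&+\int_{-\infty}^{w(A)}\varphi_A(x-x_0)\big(1-e^{-(c-x_0)\zeta}\big)G(A,x)\,dx.\end{aligned}$$

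Apply $1+\partial/\partial x_0$ at $x_0=0$, differentiating under the integrals by dominated convergence. The left side becomes $\varphi_J(y)-\partial_u\varphi_J(y)$. The hitting density is multiplied by $1-1/c+w(t)/t=c/t$, which turns it into the density of $\nu$. The last integral becomes $R(y)=\int_{-\infty}^{w(A)}K(x)G(A,x)\,dx$, where
$$K(x)=\varphi_A(x)\big[(1+x/A)(1-e^{-c\zeta})-\zeta e^{-c\zeta}\big].$$
Since $0\le\zeta e^{-c\zeta}\le1-e^{-c\zeta}$, we have $|K(x)|\le\varphi_A(x)(1+|x|/A)$.

Put $\theta=\langle\mu,u\rangle$. Integrating $G(A,x)$ over $y$ against the exponential weight gives $e^{\theta x-\theta^2A/2}$. The weighted integral of $|R|$ is therefore at most
$$\int_{-\infty}^{w(A)}\varphi_A(x-\theta A)(1+|x|/A)\,dx.$$
Substitute $x=\theta A+\sqrt A\,s$. Since $\kappa A\ge4c$, the range lies within $s\le-\kappa\sqrt A/4$. Also $1+|x|/A\le1.01+|s|$. The integral is thus at most $(1.01/2+1/\sqrt{2\pi})e^{-\kappa^2A/32}\le\eta$. ∎

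We also need to bound the total variance spent.

**Lemma 3** *Let $(\alpha_i,u_i)$ be finitely many independent pairs, or a Poisson number of independent identically distributed pairs. Suppose $\alpha_i\ge0$, $|u_i|\le1$, and $\mathbb E[e^{\alpha_i}-1\mid u_i]\le\sigma$. Let $S=\mathbb E\sum_iu_iu_i^{\mathsf T}$. Then, for $t\ge1$,*
$$\Pr\Big[\Big\|\sum_i\alpha_iu_iu_i^{\mathsf T}\Big\|\ge t\Big]\le2\sigma\,\mathrm{tr}(S)\,e^{\sigma\|S\|-t}. \tag{2}$$
*In particular, suppose $u_i\in\mathbb R^n$ and $\|S\|\le1/((1+7\varepsilon)\delta^2)$. If, given $u_i$, the weight $a_i$ has law $\nu_\theta$ for some $|\theta|\le\kappa/2$, then*
$$\Pr\Big[\delta^2\Big\|\sum_ia_iu_iu_i^{\mathsf T}\Big\|>1-2\varepsilon\Big]\le n\eta. \tag{3}$$

*Proof.* Let $T_i=\alpha_iu_iu_i^{\mathsf T}$. For independent symmetric matrices, $\mathbb E\,\mathrm{tr}\exp(\sum T_i)\le\mathrm{tr}\exp(\sum\log\mathbb Ee^{T_i})$ [15, Lemma 3.4]. By convexity, $e^{T_i}-I\preceq(e^{\alpha_i}-1)u_iu_i^{\mathsf T}$, so $\sum\log\mathbb Ee^{T_i}\preceq\sigma S$. Hence
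$$(e^t-1)\Pr\Big[\Big\|\sum T_i\Big\|\ge t\Big]\le\mathrm{tr}(e^{\sigma S}-I)\le\sigma\,\mathrm{tr}(S)\,e^{\sigma\|S\|}.$$
This proves (2). The Poisson case is a limit of binomial cases with the same $S$.

For (3), take $\alpha_i=\lambda a_i$, $\sigma=c^3\lambda$, and $t=(1-2\varepsilon)\lambda/\delta^2$. Since $c^3/(1+7\varepsilon)\le1-3\varepsilon$, the bound is at most
$$2n(\lambda/\delta^2)e^{-\lambda\varepsilon/\delta^2}=8n\eta^4\ln(1/\eta)/\varepsilon\le n\eta.\qquad∎$$

### 4.2 The Procedure

Let $\chi$ range over two symbols: heads, $\chi=1$, and tails, $\chi=-\varepsilon/(1-\varepsilon)$. Give them weights $q_\chi=\varepsilon$ and $q_\chi=1-\varepsilon$ respectively. Then $\sum q_\chi\chi=0$, and the desired law of coin $j$ is $q_\chi(1+\chi\mu_j)$. Let $e_j$ be the $j$th coordinate vector.

**Coin Procedure:**

1. Draw a Poisson$(g)$ number of samples $z_i$, and independent weights $a_i\sim\nu$. Set
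$$s=\sum_i w(a_i)z_i/g,\qquad U=\sum_i a_iz_iz_i^{\mathsf T}/g^2.$$
Abort if some $a_i>A$ or if $U\not\preceq(1-2\varepsilon)V$.
2. Draw $Z\sim\mathcal N(s,V-U)$. Set $J=V^{-1}$ and $Y=JZ$.
3. **for** $j=1,\dots,n$:

   (a) Abort if $J\not\succeq2\varepsilon V^{-1}$.

   (b) Writing $J'=J-a\chi^2e_je_j^{\mathsf T}$ and $Y'=Y-w(a)\chi e_j$, draw $(\chi,a)$ with probability proportional to
   $$\pi(\chi,da)=q_\chi\,\frac{\varphi_{J'}(Y')}{\varphi_J(Y)}\,\mathbf 1\{a\le A\}\,\nu(da).$$

   (c) **output** $\chi$ as coin $j$, and set $(J,Y)\leftarrow(J',Y')$.

Condition 3 gives $Ae_je_j^{\mathsf T}\preceq\varepsilon V^{-1}$, so $J'$ is positive definite in step 3(b). After an abort the output is arbitrary.

### 4.3 Analysis of the Procedure

*Proof of Theorem 5.* **Steps 1 and 2.** We show that $Z$ is within distance $(g+n)\eta$ of $\mathcal N(\mu,V)$, counting an abort as a separate outcome. Let the samples arrive at rate $g$ during the time interval $[0,1]$, and let $s_t,U_t$ be the partial sums. For measurable $\psi:\mathbb R^n\to[0,1]$, put
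$$\Psi(t,s,U)=\int\psi(y)\,\varphi_{V-U}\big(y-s-(1-t)\mu\big)\,dy.$$

Follow the process $\Psi(t,s_t,U_t)$. Set it to zero permanently if a weight exceeds $A$. Freeze it the first time that $U_t\not\preceq(1-2\varepsilon)V$. Condition 2 gives $Azz^{\mathsf T}/g^2\preceq\varepsilon V$, so the frozen value is well defined. For the same reason, Lemma 2 applies before freezing, with $J=V-U_t$, $u=z/g$, and no exponential weight.

While the process is running, its drift is
$$-\langle\mu,\nabla_s\Psi\rangle+g\,\mathbb E_z\Big[\int_0^A\Psi\big(t,\,s+w(a)z/g,\,U+azz^{\mathsf T}/g^2\big)\,\nu(da)-\Psi\Big].$$
By Lemma 2 the bracket differs from $\langle z/g,\nabla_s\Psi\rangle$ by at most $\eta$. The drift is therefore at most $g\eta$ in absolute value. By Dynkin's formula, the expected final value is at least $\Psi(0,0,0)-g\eta$.

Apply (3) with $u_i=V^{-1/2}z_i/(g\delta)$, using conditions 1 and 2. It shows that freezing has probability at most $n\eta$. Thus
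$$\mathbb E[\psi(Z);\ \text{no abort}]\ge\int\psi\,d\mathcal N(\mu,V)-(g+n)\eta.$$
Since $\psi$ is arbitrary, the claim follows.

**Step 3.** We may now assume $Z\sim\mathcal N(\mu,V)$, so that initially $Y\sim\mathcal N(J\mu,J)$. This law has density
$$d_J(y)=\varphi_J(y)\,e^{\langle\mu,y\rangle-\mu^{\mathsf T}J\mu/2}.$$
Substituting the definitions of $J'$, $Y'$, and $\nu_\theta$ gives the exact identity
$$d_J(Y)\,\pi(\chi,da)=q_\chi(1+\chi\mu_j)\ \mathbf 1\{a\le A\}\,\nu_{\chi\mu_j}(da)\ d_{J'}(Y'). \tag{4}$$
The map $Y\mapsto Y'$ is a translation. So, apart from normalization and truncation, one step produces the correct coin and leaves a Gaussian of the same form.

Let $\Lambda(Y)$ be the total mass of $\pi$. Apply Lemma 2 with $u=\chi e_j$ and average over $\chi$. The derivative terms cancel because $\sum q_\chi\chi=0$. Hence
$$\int|\Lambda(y)-1|\,d_J(y)\,dy\le\eta. \tag{5}$$

Call the *ideal law* the one under which the pairs $(\chi_j,a_j)$ are independent, with laws $q_\chi(1+\chi\mu_j)\nu_{\chi\mu_j}(da)$. Consider the defective process that uses $\pi/\max\{1,\Lambda\}$ at each step and discards aborted runs. Its law is dominated by that of the real procedure, which uses $\pi/\Lambda$. By (4) and induction, it is also dominated after each step by the ideal law of the pairs drawn so far, times $d_J(Y)\,dY$.

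By (5), normalization loses mass at most $\eta$ per step. To bound the mass lost to aborts, use (3) under the ideal law with $u_j=\chi_jV^{1/2}e_j/\delta$. Condition 3 gives $|u_j|\le1$. Since $\mathbb E\chi_j^2\le\varepsilon(1+2\varepsilon)$, condition 4 gives the required bound on $\|S\|$. Aborts therefore lose at most $n\eta$ in total.

The real and ideal laws thus share mass at least $1-2n\eta$. Adding the error of steps 1 and 2 proves the theorem. ∎

## 5 Synthesizing Records

We now combine Theorem 5 with two pilot samples. The first builds a histogram. The second measures how fresh pages deviate from it, in the spirit of the cross-validation step of [4], and so fixes the size of the main sample.

### 5.1 The Algorithm

It suffices to treat $\varepsilon\le1/100$ and obtain the factor $1+O(\varepsilon)$, since $\varepsilon$ can then be rescaled. Set
$$n=\lceil(1+2\varepsilon)r/\varepsilon\rceil,\qquad\sqrt\eta=\gamma/(100n^2),$$
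and define $\kappa$ and $\delta$ by (1). Note that $\delta^{-2}=O(\ell/\varepsilon^3)$.

**Synthesis Algorithm:**

1. If $r<B/\delta^2$, use direct sampling and stop.
2. Read $m=\lceil\sqrt{rB}/\delta\rceil$ pages, and let $\hat P$ be their average.
3. Draw independent *candidates* $x_1,\dots,x_n$ from $\hat P$. For a page $X$, define $z\in\mathbb R^n$ by $z_j=X(x_j)/\hat P(x_j)-1$. If $|z|^2>6nB$, replace $z$ by zero.
4. Let $\Pi$ be the $n\times n$ projection that averages over candidates with equal values. If every candidate's value occurs at least $\delta^{-2}$ times among the candidates, set $\tau=1$ and $\Gamma=\delta^2I+\Pi$. Otherwise set $\tau=\delta^2$ and $\Gamma=\delta^2I$.
5. Read $g_0=\lceil\sqrt{6nB/\tau}/\delta\rceil$ fresh pages, and let $\hat M$ be their average of $zz^{\mathsf T}$. Set $H=(1+9\varepsilon)(\hat M+g_0\Gamma)$ and
$$g=\max\Big\{g_0,\ \max_jH_{jj}/\delta^2,\ (1+10\varepsilon)\varepsilon\|H\|\Big\}.$$
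6. Run the Coin Procedure on fresh pages, with $V=H/g$.
7. **output** the first $r$ candidates whose coins show heads. If there are fewer, output anything.

### 5.2 Analysis of the Algorithm

*Proof of Theorem 1.* If step 1 applies, the output is exact and the cost is $r\le\sqrt{rB}/\delta$. Assume from now on that $r\ge B/\delta^2$. Then $g_0\ge m\ge B/\delta^2$.

**Facts that always hold.** Every $z$ lies in the range of $\Pi$. In both cases of step 4,
$$z^{\mathsf T}\Gamma^{-1}z\le6nB/\tau\le\delta^2g_0^2,\qquad\Gamma_{jj}\le2\delta^2,\qquad\|\Gamma\|\le2. \tag{6}$$
Since $H\succeq g_0\Gamma$, conditions 2, 3, and 4 of Theorem 5 follow from (6) and the choice of $g$. Using $B/\delta^2\le n$ and $n\ge100$, we also get $g_0\le n^2$ and $g\le16n^2$.

**The first pilot.** Let $\Delta^2=3B\ln(1/\eta)/m$. Then $\Delta\le\kappa/8$ and $r\Delta^2\le m$. Let $\mathcal G$ be the set of values with $P(v)>0$ and $|\hat P(v)-P(v)|\le\Delta P(v)$.

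Since $X(v)\le BP(v)$, the Chernoff bound shows that each value in the support of $P$ is outside $\mathcal G$ with probability at most $2\eta$. Also $\hat P\le BP$. So, except with probability $2\sqrt\eta+2n^2\eta$:

> (E1) $P(\mathcal G)\ge1-\sqrt\eta$, and all candidates lie in $\mathcal G$.

**The candidates.** Fix $\hat P$. Put $\zeta_v(X)=X(v)/\hat P(v)-1$ for $v\in\mathcal G$, and $\zeta_v=0$ otherwise. For each page $X$,
$$|\zeta_v(X)|\le2B,\qquad\sum_v\hat P(v)\zeta_v(X)^2\le3B.$$
The Chernoff bound over the candidates gives $\Pr[\sum_j\zeta_{x_j}(X)^2>6nB]\le e^{-n/(4B)}\le\eta$. By Markov's inequality, except with further probability $\sqrt\eta$:

> (E2) The pages whose vector is replaced by zero have $Q$-probability at most $\sqrt\eta$.

Let $\mu=\mathbb Ez$ and $M=\mathbb Ezz^{\mathsf T}$, with $\hat P$ and the candidates fixed. Under (E1) and (E2),
$$\big|1+\mu_j-P(x_j)/\hat P(x_j)\big|\le2B\sqrt\eta\le\kappa/4. \tag{7}$$
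As $|P/\hat P-1|\le\kappa/4$ on $\mathcal G$, condition 5 holds.

Next regard $\zeta_v$ as a vector in $L^2(Q)$, where its squared length is at most $3B$. Under (E1), $M$ is dominated by the Gram matrix of $\zeta_{x_1},\dots,\zeta_{x_n}$. Hence $M_{jj}\le3B$ and $\|M\|\le\|\sum_j\zeta_{x_j}\zeta_{x_j}^{\mathsf T}\|$. For $h$ supported on $\mathcal G$,
$$\mathbb E(Xh-\hat Ph)^2=\mathrm{Var}(Xh)+(Ph-\hat Ph)^2\le\frac{\rho^2+\Delta^2}{1-\Delta}\,\hat Ph^2.$$
Since $Xh-\hat Ph=\sum_v\hat P(v)h(v)\zeta_v(X)$, this says that
$$\Big\|\sum_v\hat P(v)\zeta_v\zeta_v^{\mathsf T}\Big\|\le\frac{\rho^2+\Delta^2}{1-\Delta}.$$
Apply (2) with $u_j=\zeta_{x_j}/\sqrt{3B}$, $\alpha_j=\varepsilon$, $\sigma=c\varepsilon$, and $t=\sigma\|S\|+\ln(1/\eta)$. Except with further probability $n\eta$:

> (E3) $\ \varepsilon\|M\|\le c\varepsilon n\,\dfrac{\rho^2+\Delta^2}{1-\Delta}+3B\ln(1/\eta)\le(1+O(\varepsilon))\rho^2r+O(m)$.

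**The second pilot.** We use the matrix Chernoff bound [15, Theorem 1.1]. Suppose independent positive semidefinite $n\times n$ matrices have norms at most $L$ and expected sum $I$. Then their sum lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$, except with probability $2ne^{-\varepsilon^2/(3L)}$.

Apply this to the $g_0$ matrices $(zz^{\mathsf T}+g_0\Gamma)/g_0$, conjugated by $(M+g_0\Gamma)^{-1/2}$. By (6) we may take $L=2\delta^2$. Except with further probability $2n\eta$:

> (E4) $\ (1-\varepsilon)(M+g_0\Gamma)\preceq\hat M+g_0\Gamma\preceq(1+\varepsilon)(M+g_0\Gamma)$.

This gives $gV=H\succeq(1+7\varepsilon)M$, which is condition 1. The four events together fail with probability at most $4\sqrt\eta$.

**Correctness.** Compare the algorithm with an ideal run that uses the same $\hat P$ and candidates. The ideal run accepts each $x_j\in\mathcal G$ independently with probability $\varepsilon P(x_j)/\hat P(x_j)$, and rejects all other candidates. By Theorem 5 and (7), the two outputs are within distance
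$$4\sqrt\eta+(16n^2+3n)\eta+2\varepsilon nB\sqrt\eta.$$

Given $\hat P$, the ideal run is ordinary rejection sampling. Its accepted values are independent with law $P(\cdot\mid\mathcal G)$, and their number is binomial with mean $\varepsilon nP(\mathcal G)$. When $P(\mathcal G)\ge1-\sqrt\eta$, this mean is at least $cr$, so fewer than $r$ values are accepted with probability at most $e^{-\kappa^2r/2}\le\eta$. The ideal output is therefore within $(r+3)\sqrt\eta$ of $P^{\otimes r}$. All the errors sum to at most $n^2\sqrt\eta=\gamma/100$.

**Cost.** Under the four events, $H_{jj}\le2(3B+2\delta^2g_0)\le10\delta^2g_0$. With (E3) and (E4) this gives $g\le(1+O(\varepsilon))\rho^2r+O(g_0)$. The remaining runs contribute $O(n^2\sqrt\eta)=O(1)$ to the expectation. The cost is thus at most
$$(1+O(\varepsilon))\rho^2r+O(\mathbb Eg_0). \tag{8}$$
Finally, $\tau\ge\delta^2$ gives $g_0=O(\sqrt{nB}/\delta^2)=O(\varepsilon^{-7/2}\ell\sqrt{rB})$. ∎

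### 5.3 Removing the Promise

*Proof of Theorem 2.* Let $k_0=\lceil6\ln(1/\eta)\rceil$. Sample directly until every value in $\mathcal D$ has appeared $k_0$ times, and let $T$ be the number of pages this would take. If it has not finished after $r$ pages, abandon it and output $r$ fresh direct samples. Otherwise run the Synthesis Algorithm on fresh pages with $B=2T/k_0$.

If $p=0$ or $|\mathcal D|>r$, we always abandon. The output is then exact, and the cost $2r$ is within the bound. In all other cases, the Chernoff bound gives
$$\Pr[B<1/p]\le e^{-k_0/6}\le\eta,\qquad\Pr[T>t]\le re^{-tp/8}\quad\text{for integers }t\ge2k_0/p.$$
The first inequality proves correctness, since $B(Q)\le1/p$. Runs with $B<1/p$ contribute $O(n^2\eta)$ to the cost. The second inequality gives $\mathbb ET=O(k_0/p)$, and hence $\mathbb EB=O(1/p)$. The preliminary phase, including abandonment, costs at most
$$2\,\mathbb E\min\{T,r\}=O\big(\min\{r,\sqrt{r\ell/p}\}\big).$$

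Suppose $B\ge1/p$ and step 1 does not apply. Each value in $\mathcal G$ then has expected multiplicity at least $n(1-\Delta)/B\ge90/\delta^2$ among the candidates. By Chernoff and union bounds, $\tau=1$ except with probability $O(\sqrt\eta)$. Hence $\mathbb Eg_0=O(\sqrt{nB}/\delta)$.

Whether or not step 1 applies, the cost beyond $(1+O(\varepsilon))\rho^2r$ is therefore $O(\varepsilon^{-1/2}\min\{r,\sqrt{rB}/\delta\})$, by (8). Averaging over $B$ with Jensen's inequality completes the proof. ∎

## 6 The Inherent Cost of Independence

Both lower bounds compare $Q$ with a nearby layout $Q'$. Suppose an algorithm has finite cost $C$ on $Q$, and let $W$ and $W'$ be its output laws on the two layouts. Wald's identity [13] and the data processing inequality give
$$\mathrm{KL}(W\,\|\,W')\le C\cdot\mathrm{KL}(Q\,\|\,Q'). \tag{9}$$

### 6.1 Reweighting the Existing Pages

*Proof of Theorem 3.* Write $B=B(Q)$. We may assume $\rho^2r\ge\sqrt{rB}$, since otherwise the bound is negative. Let $h$ attain the maximum in Definition 2, so that $Ph=0$ and $Ph^2=1$. It satisfies the eigenvector equation
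$$\mathbb E[(Xh)X(v)]=\rho^2P(v)h(v).$$
By Cauchy–Schwarz, $(Xh)^2\le Xh^2\le B$, and $\rho^4h(v)^2\le\rho^2B$ on the support of $P$. In particular $h^2\le r$ there.

Put $s=\gamma^{1/3}\le1/2$ and
$$Q'(X)=Q(X)\Big(1+\frac{s\,Xh}{\rho^2\sqrt r}\Big).$$
Each probability changes by a factor within $1\pm s$, and the new column distribution is $P'=P(1+sh/\sqrt r)$. We use the inequality $\ln(1+y)\ge y-y^2/2-|y|^3$, valid for $|y|\le1/2$. It gives
$$\mathrm{KL}(Q\,\|\,Q')\le\frac{s^2(1+2s)}{2\rho^2r}.$$

For an output $v_1,\dots,v_r$, let $U=r^{-1/2}\sum_ih(v_i)$. Under $P^{\otimes r}$ it has mean 0 and variance 1. Under $P'^{\otimes r}$ it has mean $s$. Its fourth moment is $O(1)$ under both laws, because $h^2\le r$ and $P'\le2P$.

Let $\xi$ be $-sU$ clipped to $[-1/2,1/2]$, so that $|\xi+sU|\le8s^4U^4$. The variational formula for relative entropy gives
$$\mathrm{KL}(W\,\|\,W')\ge\mathbb E_W\ln(1+\xi)-\mathbb E_{W'}\xi.$$
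Both integrands are bounded. Replacing $W$ and $W'$ by the product laws therefore changes the right side by $O(\gamma)=O(s^3)$. After this replacement, $\mathbb E\ln(1+\xi)\ge-s^2/2-O(s^3)$ and $-\mathbb E\xi\ge s^2-O(s^4)$.

Thus $\mathrm{KL}(W\|W')\ge s^2/2-O(s^3)$, and (9) gives $C\ge(1-O(s))\rho^2r$. ∎

### 6.2 Adding a Few Clustered Pages

*Proof of Theorem 4.* Let $v$ be a rarest value, so $p\le1/2$. Put $\ell_0=\ln(1/\gamma)$ and
$$\alpha=C_1\big(\sqrt{p\ell_0/r}+\ell_0/r\big)$$
for a large constant $C_1$. There is a constant $c_1>0$ such that $\alpha\le1/2$ whenever $\ell_0\le c_1r$. Assume this first.

Let $Q'$ return a page filled with $v$ with probability $\alpha$, and otherwise a page from $Q$. Then $\mathrm{KL}(Q\|Q')\le-\ln(1-\alpha)\le2\alpha$ and $P'(v)\ge p+\alpha/2$.

Consider the event that $v$ occurs more than $r(p+\alpha/4)$ times. By the Chernoff bound, it has probability at most $\gamma$ under $P^{\otimes r}$ and at least $1-\gamma$ under $P'^{\otimes r}$. It therefore separates $W$ from $W'$ with errors at most $2\gamma$, so $\mathrm{KL}(W\|W')\ge\ell_0/2$. By (9),
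$$C\ge\frac{\ell_0}{4\alpha}=\Omega\big(\min\{r,\sqrt{r\ell_0/p}\}\big).$$

Now suppose $\ell_0>c_1r$. If $e^{-c_1r}\le\gamma_0$, apply the same argument with $\gamma$ increased to $e^{-c_1r}$, which gives $C=\Omega(r)$. Otherwise $r=O(1)$. Compare $Q$ with the layout containing only $v$. The output laws must be at distance at least $1/2-2\gamma$, so the algorithm reads a page with at least that probability. Again $C=\Omega(r)$. ∎
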